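# Exactly minimax estimating equation against separated normal outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A weighted estimating equation can have a small latent bias under heavy contamination. This paper asks how small the error can be made, and by which weight. The target is a normal distribution in a fixed dimension, with unknown mean and covariance matrix in a bounded set. A proportion of at most $\varepsilon<1/2$ of the observations comes from an arbitrary mixture of normal distributions with the same covariance matrix, whose means are at Mahalanobis distance at least $\Delta$ from the target. For fixed $\varepsilon,\Delta>0$, the minimax root mean squared error for the mean is shown to be asymptotic to
$$\frac{4\varepsilon\Delta}{1-\varepsilon}\exp\bigl(-\Delta\sqrt{\log n}\bigr).$$
For the covariance matrix, $4\Delta$ is replaced by $8\Delta^2$. One estimator, a root of explicit redescending estimating equations, attains both constants. It does not use $\varepsilon$, and it needs only crude bounds on $\Delta$ and on the parameters. Its weight changes sign, whereas every bounded nonnegative likelihood weight leaves a latent bias of at least $\varepsilon\Delta e^{-\Delta^2/2}$. Bounds for growing $\Delta$ are given in the univariate case with known variance.

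**AMS 2000 subject classifications:** Primary 62F35; secondary 62C20.

**Keywords and phrases:** Empirical null, heavy contamination, latent bias, minimax risk, normalized estimating equation.

## 1. Introduction

A standard way to protect an estimate from outliers is to downweight the score function where the likelihood is low. Let $l(x;\theta)$ and $s(x;\theta)$ be the log-likelihood and score functions of a model $f_\theta$. The normalized estimating equation with weight $\xi$ is
$$\frac{\sum_k\xi(l(x_k;\theta))s(x_k;\theta)}{\sum_k\xi(l(x_k;\theta))}=\frac{\mathrm E_{f_\theta}[\xi(l(x;\theta))s(x;\theta)]}{\mathrm E_{f_\theta}[\xi(l(x;\theta))]}.\tag{1.1}$$
The density power weight was studied by Windham (1995), Jones et al. (2001), Fujisawa and Eguchi (2008) and Kanamori and Fujisawa (2015). Its non-normalized version is due to Basu et al. (1998).

Fujisawa (2013) treated a general $\xi$. He showed that the latent bias, the difference between the limit of the estimator and the target parameter, is small under heavy contamination if the outliers receive negligible weight. His experiments used a normal target contaminated by a shifted normal distribution with the same variance, and he closed by asking which weight is best for the maximal bias. Such outliers always overlap the target. It is then natural to ask how accurately the target can be estimated by any method, and whether an estimating equation reaches that limit.

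This paper answers these questions when the outliers have arbitrary shifts of at least a given size. The observations $x_1,\dots,x_n\in\mathbb R^d$ are independent copies of
$$x=\theta^*+\Sigma^{*1/2}(Z+m),\qquad m\sim(1-\eta)\delta_0+\eta H,\tag{1.2}$$
where $Z\sim N(0,I)$ is independent of $m$, and $\delta_0$ is the point mass at zero. Fix $d\ge1$ and $M>1$. The class $\mathcal G(\varepsilon,\Delta)$ is defined by
$$0\le\eta\le\varepsilon,\qquad H(|m|\ge\Delta)=1,\qquad|\theta^*|\le M,\qquad M^{-1}I\preceq\Sigma^*\preceq MI.$$
Nothing else is assumed about $H$. Throughout, $0<\varepsilon<1/2$ is fixed and $L=\log n$.

Without separation, (1.2) is the empirical null problem of Efron (2004), also called mean-shift contamination. Jin and Cai (2007) and Cai and Jin (2010) developed Fourier methods for it, and Carpentier et al. (2021) treated one-sided shifts. Kotekal and Gao (2025) obtained the minimax rates, which for fixed $\varepsilon$ are $L^{-1/2}$ for the mean and $L^{-1}$ for the variance. Later work concerns high dimensions, other noise distributions and confidence intervals (Diakonikolas et al., 2025, 2026; Wang, Chai and Gao, 2026). Work on learning separated mixtures, such as Regev and Vijayaraghavan (2017), requires all components to be separated from one another. Here only the target is separated. To my knowledge, even the minimax rate for this class was not known.

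The main result is that, for fixed $\Delta>0$, the minimax errors for the mean and the covariance matrix are asymptotic to
$$r_{1,n}=\frac{4\varepsilon\Delta}{1-\varepsilon}e^{-\Delta\sqrt L},\qquad r_{2,n}=\frac{8\varepsilon\Delta^2}{1-\varepsilon}e^{-\Delta\sqrt L}.\tag{1.3}$$
Thus any fixed separation gives a rate faster than every power of $\log n$, but no fixed separation gives a power of $n$. The constants do not depend on the dimension. They are attained without knowing $\varepsilon$, and simultaneously for all $\Delta$ in a prescribed compact interval. The optimal equation for the mean is a weighted score equation whose weight takes both signs.

Several ingredients are borrowed. The function $\cosh(\omega\sqrt{D^2-m^2})$ is the limiting Chebyshev window (van der Maas, 1954), and its weighted versions below follow the pattern of the asymptotics of Widom (1969). Removing normal noise by adding imaginary noise appears in Stefanski (1989). Chebyshev approximation and moment matching were paired by Wu and Yang (2019) for support size estimation. Butucea and Tsybakov (2008) obtained exact constants in deconvolution problems where the bias dominates.

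The estimating equations are constructed in Section 2, and their latent bias is discussed in Section 3. Section 4 gives the minimax theorems, Section 5 treats growing separation, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Estimating equation

The idea is to design the expectation $\lambda(m)$ of the estimating function under $N(m,I)$, and then to recover the estimating function from it.

Take tuning parameters $D>0$ and $\omega\ge2$. For $z\in\mathbb C^d$, let $u=z'z$, without complex conjugation, and let $q=\sqrt{D^2-u}$ with $\operatorname{Re}q\ge0$. Put
$$S(z)=\left\{\frac{\sin(\sqrt u/\omega)}{\sqrt u/\omega}\right\}^6,\qquad\Lambda_j(z)=S(z)\int_0^\omega t^{j-1}e^{-Dt}\cosh\{(\omega-t)q\}\,dt\quad(j=1,2),$$
and define
$$\lambda_1(z)=\Lambda_1(z)z,\qquad\lambda_2(z)=\Lambda_2(z)zz',\qquad\lambda_0(z)=u^2\{1+\cosh(\omega q)\}S(z).$$
These are entire functions, because they are even in both square roots. The estimating functions are
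$$\psi_j(x)=\mathrm E\,\lambda_j(x+iZ),\qquad x\in\mathbb R^d,\quad j=0,1,2.$$
They are real by the symmetry of $Z$. Below, $|\cdot|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Lemma 2.1.** *Let $D\ge D_0>0$ and $j\in\{0,1,2\}$.*

*(a) Let $V$ be real symmetric with $I+V\succ0$, and let $V^{1/2}$ be its spectral square root, which may be complex. Then*
$$\mathrm E_{N(m,I+V)}[\psi_j]=\mathrm E\,\lambda_j(m+V^{1/2}Z).$$
*In particular, $\mathrm E_{N(m,I)}[\psi_j]=\lambda_j(m)$.*

*(b) For a constant $C=C(d,D_0)$,*
$$(1+|x|)^2\{|\psi_j(x)|+|\nabla\psi_j(x)|\}\le\omega^Ce^{(\omega^2+D^2)/2}.$$

Write
$$\Psi_{j,D}(\theta,\Sigma)=\frac1n\sum_{k=1}^n\psi_j\bigl(\Sigma^{-1/2}(x_k-\theta)\bigr).$$
The proposed estimating equations are
$$\Psi_{1,D}(\theta,\Sigma)=0,\qquad\Psi_{2,D}(\theta,\Sigma)=0.\tag{2.1}$$
The average $\Psi_{0,D}$ will be used to select $D$.

By orthogonal equivariance, $\psi_1(x)=w(|x|)x$ for a scalar weight $w$. For a given $\Sigma$, this weight is a function of the log-likelihood, and the right side of (1.1) vanishes by symmetry. The first equation in (2.1) is therefore (1.1) for the mean, with the denominator cleared. The second equation uses different weights. Both estimating functions vanish at infinity and have mean zero under the target, so the unknown factor $1-\eta$ cancels, as it does in (1.1).

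## 3. Latent bias

The usual weights cannot remove the latent bias, however they are tuned.

**Theorem 3.1.** *Let $\Sigma^*=I$ be known, and let the observations follow $(1-\varepsilon)N(0,I)+\varepsilon N(m,I)$ with $|m|=\Delta$. Suppose that the weight $\xi(l(x;\theta))$ is bounded, nonnegative and not almost everywhere zero. Then every root of the population version of (1.1) satisfies*
$$|\theta|\ge\varepsilon\Delta e^{-\Delta^2/2}.$$

The weights of Section 2 behave differently. For real $m$, put
$$p_D(m)=\sqrt{(D^2-|m|^2)_+}.$$

**Lemma 3.2.** *Let $j\in\{1,2\}$. As $\omega\to\infty$, uniformly for $m\in\mathbb R^d$ and for $D$ in a compact subset of $(0,\infty)$,*
$$|\lambda_j(m)|\le\{1+o(1)\}e^{\omega p_D(m)},\qquad\Lambda_j(0)=\{1+o(1)\}\frac{e^{\omega D}}{2(2D)^j}.$$

This lemma explains (1.3) informally. Take $D\approx\Delta$. The outliers contribute at most about $\varepsilon$ to the first equation. An error $b$ in the mean contributes about $(1-\varepsilon)\Lambda_1(0)b$. The latent bias is therefore at most about $4\varepsilon\Delta e^{-\omega\Delta}/(1-\varepsilon)$. By Lemma 2.1(b), the sampling error remains negligible until $\omega$ almost reaches $\sqrt L$. The next section makes this precise and shows that no estimator does better.

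## 4. Asymptotic property

Define the maximal root mean squared errors
$$R_1(\hat\theta;\varepsilon,\Delta)=\sup_{\mathcal G(\varepsilon,\Delta)}\bigl\{\mathrm E|\Sigma^{*-1/2}(\hat\theta-\theta^*)|^2\bigr\}^{1/2},$$
$$R_2(\hat\Sigma;\varepsilon,\Delta)=\sup_{\mathcal G(\varepsilon,\Delta)}\bigl\{\mathrm E|\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}-I|^2\bigr\}^{1/2}.$$

**Theorem 4.1.** *Fix $d\ge1$, $M>1$, $0<\varepsilon<1/2$ and $\Delta>0$. As $n\to\infty$,*
$$\inf_{\hat\theta}R_1(\hat\theta;\varepsilon,\Delta)\ge\{1-o(1)\}r_{1,n},\qquad\inf_{\hat\Sigma}R_2(\hat\Sigma;\varepsilon,\Delta)\ge\{1-o(1)\}r_{2,n},$$
*where the infima are over all estimators. The first bound holds even if $\Sigma^*=I$ is known, and the second even if $\theta^*=0$ is known.*

To attain these bounds we must select $D$. We must also select a root, since redescending equations can have several (Kuchibhotla, Mukherjee and Basu, 2019). Fix $0<\Delta_0\le\Delta_1<\infty$ and set
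$$\omega=\sqrt L-L^{-1/4}.$$

**Step 1: pilot estimate.** This step uses the characteristic function, in the spirit of Jin and Cai (2007) and Kotekal and Gao (2025). Let $\hat g_n$ be the empirical characteristic function, $t_0=\sqrt{L/(4M)}$, and $e_1,\dots,e_d$ the coordinate vectors. Define the symmetric matrix $\tilde\Sigma$ by
$$v'\tilde\Sigma v=-2t_0^{-2}\log|\hat g_n(t_0v)|\quad\text{for }v=e_a\text{ and }v=e_a+e_{a'}\ (a<a').$$
Let $\tilde\theta_a$ be any $y\in[-M,M]$ such that
$$\operatorname{Re}\{e^{-ity}\hat g_n(te_a)\}>0\quad\text{for }t=kt_0/\lceil L\rceil,\ k=1,\dots,\lceil L\rceil.$$

**Step 2: roots.** For each $D$ in the grid $\omega^{-2}\mathbb Z\cap[\Delta_0/2,\Delta_1]$, take any root $(\theta_D,\Sigma_D)$ of (2.1) in
$$\mathcal B=\{(\theta,\Sigma):|\theta-\tilde\theta|\le\omega^{-4/5},\ |\Sigma-\tilde\Sigma|\le\omega^{-3/2}\}.$$

**Step 3: tuning.** Let $\hat D$ be the largest grid point with $\Psi_{0,D}(\theta_D,\Sigma_D)\le\omega^5$. Let $\bar D$ be the largest grid point not exceeding $\hat D-\omega^{-5/4}$. Return $(\hat\theta,\hat\Sigma)=(\theta_{\bar D},\Sigma_{\bar D})$.

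All choices are made measurably. If a required object does not exist, or if $\tilde\Sigma$ has an eigenvalue outside $[1/(2M),2M]$, return $(0,I)$.

**Theorem 4.2.** *Fix $d\ge1$, $M>1$ and $0<\Delta_0\le\Delta_1<\infty$. For every fixed $0<\varepsilon<1/2$, the estimator above satisfies*
$$R_1(\hat\theta;\varepsilon,\Delta)\le\{1+o(1)\}r_{1,n},\qquad R_2(\hat\Sigma;\varepsilon,\Delta)\le\{1+o(1)\}r_{2,n},$$
*uniformly in $\Delta\in[\Delta_0,\Delta_1]$.*

Together, the two theorems show that (1.3) gives the exact asymptotic minimax risks. Estimating the covariance matrix does not increase the constant for the mean. Neither does ignorance of $\varepsilon$, or of the value of $\Delta$ within $[\Delta_0,\Delta_1]$.

## 5. Growing separation

When the separation grows like $\sqrt L$, signed weights gain a power of $n$.

**Theorem 5.1.** *Let $d=1$, let $\Sigma^*=1$ be known, and fix $M>1$ and $0<\varepsilon<1/2$. Let $\Delta=\Delta_n$ be known, with $\Delta\to\infty$ and $\Delta^2\le L/2$. Then*
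$$e^{-\{1+o(1)\}\Delta\sqrt{L+\Delta^2/8}}\le\inf_{\hat\theta}R_1(\hat\theta;\varepsilon,\Delta)\le e^{-\{1-o(1)\}\Delta\sqrt{L-\Delta^2}}.$$
*The upper bound is attained by a root of $\Psi_{1,D}(\theta,1)=0$ for suitable $D$ and $\omega$.*

The exponent $\Delta\sqrt L$ therefore remains correct for $\Delta=o(\sqrt L)$. If $\Delta\le0.49\sqrt L$, no estimator is uniformly root-$n$ consistent. At $\Delta=\sqrt{L/2}$, the proposed equation has error $n^{-1/2+o(1)}$, while Theorem 3.1 gives a latent bias of at least $\varepsilon\Delta n^{-1/4}$ for every bounded nonnegative weight.

## 6. Discussion

For separated normal outliers, a weight that depends only on the likelihood is enough for exact asymptotic minimaxity in estimating the mean. The restriction that causes a loss is nonnegativity. A nonnegative weight can only attenuate an outlying component, whereas an oscillating weight also makes its contributions cancel.

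The cancellation uses the normal shape of the outlying components. The results therefore settle the choice of weight for the class (1.2), and not for arbitrary gross errors.

The results are also asymptotic. The factor $e^{-\Delta\sqrt L}$ exceeds $n^{-1/2}$ only when $\log n>4\Delta^2$. Thus (1.3) concerns moderate separation and large samples. This is consistent with the good performance of ordinary weights at $\Delta=5$ and $n=40$ in Fujisawa (2013).

The bounds in Theorem 5.1 do not match when $\Delta$ is proportional to $\sqrt L$. The exact exponent in that range, and the case of growing dimension, remain open.

## Appendix A: Proof of Lemma 2.1

Write $z=x+iy$ and $A=D^2-|x|^2$. Then $q^2=A+|y|^2-2ix'y$. Since $2(\operatorname{Re}q)^2=|q^2|+\operatorname{Re}q^2$ and $|x'y|\le|x||y|$,
$$2(\operatorname{Re}q)^2\le\sqrt{(A-|y|^2)^2+4D^2|y|^2}+A+|y|^2.$$
The right side is nondecreasing in $A\le D^2$, and it is at most $2\max(A,|y|^2)+2D|y|$. Hence
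$$\operatorname{Re}q\le\sqrt{D^2+|y|^2},\qquad\operatorname{Re}q\le p_D(x)+|y|+\sqrt{D|y|}.\tag{A.1}$$
The case $D=0$ gives $|\operatorname{Im}\sqrt u|\le|y|$. We also have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,|\zeta|^{-1})$ and $|z|^2\le|u|+2|y|^2$. Thus
$$(1+|z|)^6|S(z)|\le C\omega^6(1+|y|)^6e^{6|y|/\omega}.$$
The integral defining $\Lambda_j$ has modulus at most $D^{-j}e^{\omega\operatorname{Re}q}$. Consequently, for $j=0,1,2$,
$$|\lambda_j(z)|\le C\omega^6\frac{(1+|y|)^6}{(1+|x|)^2}\exp(\omega\operatorname{Re}q+6|y|/\omega).\tag{A.2}$$

(a) Let $\tilde Z$ be an independent copy of $Z$. The centered complex normal vectors $w=(I+V)^{1/2}Z+i\tilde Z$ and $w=V^{1/2}Z$ both satisfy $\mathrm E\,ww'=V$. By the formula for normal moments, they give the same expectation to every polynomial in $w$. By (A.1) and (A.2), $\lambda_j$ is of exponential type, so its Taylor series at $m$ can be integrated term by term.

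(b) Integration by parts gives $\partial_a\psi_j(x)=-i\mathrm E[Z_a\lambda_j(x+iZ)]$. Put $\omega_1=\omega+6/\omega$ and $v=\sqrt{D^2+|y|^2}$. Then
$$\omega_1v-|y|^2/2=(\omega_1^2+D^2)/2-(v-\omega_1)^2/2.$$
Here $\omega_1^2\le\omega^2+21$. Since $v\ge|y|$, we have $\int(1+|y|)^7e^{-(v-\omega_1)^2/2}dy\le C\omega^{d+7}$. The claim follows from (A.1) and (A.2). ∎

## Appendix B: Proofs of Theorem 3.1 and Lemma 3.2

*Proof of Theorem 3.1.* Write the weight as $w(|x-\theta|)$. By symmetry, for $v\in\mathbb R^d$,
$$\mathrm E[w(|Z+v|)(Z+v)]=e^{-|v|^2/2}K(|v|)v,\qquad K(a)=\mathrm E[w(|Z|)Z_1\sinh(aZ_1)]/a.$$
The function $K$, extended continuously to zero, is positive and nondecreasing. A root therefore lies on the segment from $0$ to $m$, and $b=|\theta|$ satisfies
$$(1-\varepsilon)e^{-b^2/2}K(b)b=\varepsilon e^{-(\Delta-b)^2/2}K(\Delta-b)(\Delta-b).$$
If $b>\Delta/2$, the claim is immediate. Otherwise $(1-\varepsilon)b\ge\varepsilon e^{-\Delta^2/2}(\Delta-b)$, which implies it. ∎

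*Proof of Lemma 3.2.* For real $m$, we have $0\le S(m)\le1$ and $|m|S(m)\le\omega$. If $|m|\le D$, then
$$|\lambda_j(m)|\le|m|^jD^{-j}e^{\omega p_D(m)}\le e^{\omega p_D(m)}.$$
If $|m|>D$, write $q=is$ and $\zeta=D+is$, so that $|\zeta|=|m|$. The integral defining $\Lambda_j$ is the real part of $e^{i\omega s}\int_0^\omega t^{j-1}e^{-\zeta t}dt$. For $j=1,2$, the last integral equals
$$\frac{1-e^{-\zeta\omega}}{\zeta},\qquad\frac{1-(1+\zeta\omega)e^{-\zeta\omega}}{\zeta^2},$$
respectively. Hence
$$|\lambda_1(m)|\le1+e^{-\omega D},\qquad|\lambda_2(m)|\le1+(1+\omega^2)e^{-\omega D}\qquad(|m|\ge D).\tag{B.1}$$
Finally,
$$\Lambda_j(0)=\tfrac12e^{\omega D}\int_0^\omega t^{j-1}e^{-2Dt}dt+O(\omega^2e^{-\omega D}).\qquad∎$$

## Appendix C: Proof of Theorem 4.1

We construct two univariate models that cannot be distinguished from $n$ observations. For $d>1$, append independent standard normal coordinates. Write $\phi$ for the standard normal density and $\hat\mu(t)=\int e^{itm}\mu(dm)$.

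**Lemma C.1.** *Let $\omega\ge2$. Let $\mu_0,\mu_1$ be finite measures of mass at least one, with $\hat\mu_0=\hat\mu_1$ on $[-\omega,\omega]$. Suppose that for all $x$,*
$$\int\frac{(\mu_0+\mu_1)(dm)}{1+(x-m)^2}\le\frac{A}{1+x^2},\qquad\mu_1*\phi(x)\ge\frac1{A'(1+x^2)}.$$
*Then the chi-square divergence of $\mu_0*\phi$ from $\mu_1*\phi$, both normalized, is at most $CA^2A'\omega^4e^{-\omega^2}$ for an absolute constant $C$.*

*Proof.* The two masses are equal. Take an even smooth function $\beta$ with values in $[0,1]$ that is zero for $|t|\le\omega-1/\omega$ and one for $|t|\ge\omega$, with $|\beta'|\le C\omega$ and $|\beta''|\le C\omega^2$. Let $K$ have Fourier transform $\beta(t)e^{-t^2/2}$. Then $(\mu_0-\mu_1)*\phi=(\mu_0-\mu_1)*K$, and
$$(1+x^2)|K(x)|\le\int(|\hat K|+|\hat K''|)\le C\omega^2e^{-\omega^2/2}.$$
Thus $|(\mu_0-\mu_1)*\phi(x)|\le CA\omega^2e^{-\omega^2/2}/(1+x^2)$. Square, divide by $\mu_1*\phi$ and integrate. ∎

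**A residue identity.** Fix $j\in\{1,2\}$ and $0<\rho<1$. In this appendix,
$$\omega=\sqrt L+L^{-1/4},\qquad D=\Delta+\omega^{-2},\qquad E=\{m\in\mathbb R:|m|\ge D\}.$$
In particular, $e^{-\omega D}\sim e^{-\Delta\sqrt L}$. On $\mathbb C\setminus E$, the function $q=\sqrt{D^2-z^2}$ is even and analytic. It satisfies $\operatorname{Re}q\ge|\operatorname{Im}z|$, because
$$2(\operatorname{Re}q)^2=|D^2-z^2|+D^2-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2.$$
Define
$$W=e^{-2\omega q}\left\{\frac{D+q}{D-q}\bigl(1-e^{-\omega(D-q)/2}\bigr)\right\}^j,\qquad F(z)=\frac{(D+q)^je^{-\omega q}}{q(1-\rho W)}.$$

As a function of $q$, $W$ is entire and bounded on $\operatorname{Re}q\ge0$. On the imaginary axis, $|W|\le(1+e^{-\omega D/2})^2$. The maximum principle for bounded functions on a half-plane gives $|1-\rho W|\ge(1-\rho)/2$ for large $n$. Hence $F$ is analytic on $\mathbb C\setminus E$. Uniformly for real $q\ge D/2$, we have $|W|\le(D+q)^j\omega^je^{-\omega q}=o(1)$. Therefore
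$$F(0)\sim\Delta^{-1}(2\Delta)^je^{-\Delta\sqrt L}.\tag{C.1}$$

The two boundary values of $F$ on $E$ are complex conjugates, so the jump $\gamma(m)=\{F(m+i0)-F(m-i0)\}/(2\pi i)$ is real. Put $s=\sqrt{m^2-D^2}$ and $\vartheta=j\arg(D+is)-\omega s$. At $q=is$ we have $W=e^{2i\vartheta}\{1+o(1)\}$ uniformly, and hence
$$|\gamma(m)|=\frac{|m|^j}{\pi s}\{|P(\vartheta)|+o(1)\},\qquad P(\vartheta)=\operatorname{Re}\frac{e^{i\vartheta}}{1-\rho e^{2i\vartheta}}=\frac{(1-\rho)\cos\vartheta}{|1-\rho e^{2i\vartheta}|^2}.\tag{C.2}$$
The expansion of the Poisson kernel gives $|P(\vartheta)|\le(1+\rho)^{-1}\sum_{l\in\mathbb Z}\rho^{|l|}e^{2il\vartheta}$. By the Riemann–Lebesgue lemma, the terms with $l\ne0$ contribute $o(1)$ to the following integral:
$$\int_E\frac{|\gamma(m)|}{|m|^{j+1}}dm=\frac2\pi\int_0^\infty\frac{|P(\vartheta)|+o(1)}{D^2+s^2}ds\le\frac{1+o(1)}{(1+\rho)\Delta}.\tag{C.3}$$

Let $Q$ be a rational function with no pole on $E$ and with $Q(z)=O(|z|^{-j-1})$. For $|t|\le\omega$, the product $F(z)Q(z)e^{itz}$ is $O(|z|^{-2})$ at infinity. Its singularities at $\pm D$ are of order $|z\mp D|^{-1/2}$. The residue theorem on the slit plane gives
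$$\sum\operatorname{Res}\{F(z)Q(z)e^{itz}\}=\int_E\gamma(m)Q(m)e^{itm}dm,\qquad|t|\le\omega.\tag{C.4}$$

Finally, put
$$\alpha=\frac{2\rho}{1+\rho}\cdot\frac{\varepsilon}{1-\varepsilon},$$
and fix $\kappa>0$ with $\alpha+\kappa<\varepsilon/(1-\varepsilon)$. Let $\tau$ be the measure with density $\kappa D/(2m^2)$ on $E$. Its mass is $\kappa$.

**The mean.** Take $j=1$, $h=\rho r_{1,n}$ and $Q(z)=2h/\{F(h)(z^2-h^2)\}$. Let $\nu$ be the signed measure with density $\gamma Q$ on $E$. By (C.4),
$$\hat\nu(t)=e^{ith}-e^{-ith},\qquad|t|\le\omega.$$
In particular, its positive and negative parts $\nu_\pm$ have equal mass. Since $F(h)\sim F(0)$, (C.1) and (C.3) bound this mass by
$$\{1+o(1)\}\frac{he^{\Delta\sqrt L}}{2(1+\rho)\Delta}=\alpha+o(1).$$
Set
$$\mu_0=\delta_{-h}+\nu_++\tau,\qquad\mu_1=\delta_h+\nu_-+\tau.$$
For large $n$ we have $D-h\ge\Delta$. The normalized densities $\mu_0*\phi$ and $\mu_1*\phi$ then belong to $\mathcal G(\varepsilon,\Delta)$, with target means $-h$ and $h$ and variance one.

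The two measures have bounded mass. By (C.2), their densities are $O(m^{-2})$ for $|m|\ge2D$. The term $\tau$ supplies the lower bound required by Lemma C.1. That lemma therefore applies with $A$ and $A'$ bounded, and the chi-square divergence is $o(1/n)$. The total variation distance between the laws of the two samples tends to zero.

For every $y$, the average of $(y-h)^2$ and $(y+h)^2$ is at least $h^2$. Integrating against the minimum of the two sample densities gives $R_1\ge\{1-o(1)\}h$. Let $\rho\uparrow1$.

**The covariance matrix.** Take $j=2$ and $v=2\rho r_{2,n}$. For real $h\ne0$, use $Q_h(z)=-h^2/\{F(ih)z(z^2+h^2)\}$ in (C.4). This gives
$$\cosh(ht)-\frac{F(0)}{F(ih)}=\int_E\gamma(m)Q_h(m)e^{itm}dm.\tag{C.5}$$
With $q=\sqrt{D^2+h^2}$, we have, uniformly in $h$,
$$0<\frac{F(0)}{F(ih)}=\{1+o(1)\}\frac{4Dq}{(D+q)^2}e^{\omega(q-D)}\le\{1+o(1)\}e^{\omega|h|}.$$
Average (C.5) over $h\sim N(0,v)$, and note that $\omega\sqrt v\to0$. We obtain a number $a\to1$ and a signed measure $\nu$ on $E$ with
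$$e^{vt^2/2}-a=\hat\nu(t)\quad(|t|\le\omega),\qquad\left|\frac{d\nu}{dm}\right|\le\{1+o(1)\}\frac{v|\gamma(m)|}{F(0)|m|^3}.$$
By (C.1) and (C.3), the total variation of $\nu$ is at most $2\alpha+o(1)$. Since $\hat\nu(0)\to0$, each of $\nu_\pm$ has mass at most $\alpha+o(1)$. Set
$$\mu_0=\delta_0+N(0,v)*(\nu_-+\tau),\qquad\mu_1=N(0,v)*(a\delta_0+\nu_++\tau).$$
Their Fourier transforms agree on $[-\omega,\omega]$. Convolution with $N(0,v)$ changes $A$ and $A'$ only by bounded factors, so the two samples are again asymptotically indistinguishable.

For large $n$ we have $D\ge\Delta\sqrt{1+v}$. The normalized $\mu_1*\phi$ then belongs to $\mathcal G(\varepsilon,\Delta)$, with target $N(0,1+v)$. The continuous part of $\mu_0$ has mass at most
$$C\exp\{-1/(2\omega^4v)\}=o(1/n)$$
in $(-\Delta,\Delta)$. Removing this mass changes the law of the sample by $o(1)$ in total variation, and gives a member of $\mathcal G(\varepsilon,\Delta)$ with target $N(0,1)$.

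For every $y$, we have $|y-1|+|y/(1+v)-1|\ge v/(1+v)$. The preceding argument now gives $R_2\ge\{1-o(1)\}v/2$. Let $\rho\uparrow1$. ∎

## Appendix D: Proof of Theorem 4.2

Here $\omega=\sqrt L-L^{-1/4}$. Positive constants $c,C$ depend only on $d,M,\varepsilon,\Delta_0,\Delta_1$. All error terms are uniform over $\Delta$, the grid points and $\mathcal G(\varepsilon,\Delta)$.

**The pilot.** The characteristic function of (1.2) is $e^{it'\theta^*-t'\Sigma^*t/2}\zeta(t)$, where $|\zeta|\le1$ and $\operatorname{Re}\zeta\ge1-2\varepsilon$. At the $O(L)$ frequencies used in Step 1, $e^{-t'\Sigma^*t/2}\ge n^{-1/4}$. By Hoeffding's inequality, with probability $1-O(1/n)$, the error of $\hat g_n$ is at most $n^{-1/3}$ at all of them.

On this event, $|\tilde\Sigma-\Sigma^*|\le C/L$, and $y=\theta_a^*$ satisfies the inequalities in Step 1. Suppose that $y\in[-M,M]$ and $t_0|y-\theta_a^*|>\pi$. Then one of the frequencies satisfies $t|y-\theta_a^*|=\pi+o(1)$, and the corresponding inequality fails. Hence
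$$|\tilde\theta-\theta^*|\le C\omega^{-1},\qquad|\tilde\Sigma-\Sigma^*|\le C\omega^{-2}.\tag{D.1}$$

**The sampling error.** Consider the compact set where $|\theta|\le2M$ and $(3M)^{-1}I\preceq\Sigma\preceq3MI$. Under (D.1), it contains $\mathcal B$ for large $n$. By Lemma 2.1(b), each summand of $\Psi_{j,D}$ is bounded and Lipschitz there, with constant $\omega^Ce^{\omega^2/2}$, uniformly in the observation. Apply Hoeffding's inequality on a $1/n$-net, for all $j$ and all grid points. With probability $1-O(1/n)$,
$$\sup|\Psi_{j,D}-\mathrm E\Psi_{j,D}|\le\omega^Ce^{\omega^2/2}\sqrt{L/n}=o(1).\tag{D.2}$$
The estimator is bounded and $r_{j,n}^2\gg1/n$, so the exceptional events make a negligible contribution to the risks. From now on, assume (D.1) and (D.2).

For $(\theta,\Sigma)\in\mathcal B$, put
$$b=\Sigma^{-1/2}(\theta^*-\theta),\qquad V=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}-I,\qquad\bar m=b+\Sigma^{-1/2}\Sigma^{*1/2}m.$$
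Then $|b|\le C\omega^{-4/5}$ and $|V|\le C\omega^{-3/2}$. The two losses equal $\{1+o(1)\}|b|$ and $\{1+o(1)\}|V|$. By Lemma 2.1(a),
$$\Psi_{j,D}=(1-\eta)\mathrm E\lambda_j(b+V^{1/2}Z)+\eta\int\mathrm E\lambda_j(\bar m+V^{1/2}Z)\,H(dm)+o(1).\tag{D.3}$$

**The target term.** We have $\operatorname{Re}q\le D+|u|/(2D)$. Hence $\Lambda_1$, $\Lambda_2$ and $\lambda_0/u^2$, as entire functions of $u$, are bounded by $Ce^{\omega D+C\omega|u|}$. Cauchy's estimate on discs of radius $1/\omega$ bounds their derivatives by $C\omega e^{\omega D+C\omega|u|}$. Since $\Lambda_j(0)\ge ce^{\omega D}$, it follows for $w\in\mathbb C^d$ that
$$\left|\nabla\left\{\frac{\lambda_1(w)}{\Lambda_1(0)}-w\right\}\right|\le C\omega|w|^2e^{C\omega|w|^2},\qquad\left|\frac{\lambda_2(w)}{\Lambda_2(0)}-ww'\right|\le C\omega|w|^4e^{C\omega|w|^2}.$$
Take $w=b+V^{1/2}Z$. Because $\omega(|b|^2+|V|)\to0$,
$$\mathrm E|w|^ke^{C\omega|w|^2}\le C(|b|^2+|V|)^{k/2}\qquad(k=2,4).$$
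Also $\mathrm E\,ww'=bb'+V$, and $\mathrm E\lambda_1(V^{1/2}Z)=0$ because $\lambda_1$ is odd. Integrating the gradient bound along the segment from $0$ to $b$ gives the first of the following estimates. The others are immediate.
$$\frac{\mathrm E\lambda_1(w)}{\Lambda_1(0)}=b+o(|b|),\qquad\frac{\mathrm E\lambda_2(w)}{\Lambda_2(0)}=V+o(|V|)+O(|b|^2),\qquad|\mathrm E\lambda_0(w)|\le Ce^{\omega D}(|b|+|V|)^2.\tag{D.4}$$

**Existence of roots.** For real vectors, $p_D(m+x)\le p_D(m)+\sqrt{2D|x|}$. Combine this with (A.1), (A.2) and Cauchy's estimate with radius $\omega^{-2}$. For real $m$ and complex $w$,
$$|\lambda_j(m+w)|+|\nabla\lambda_j(m+w)|\le\omega^C\exp\{\omega p_D(m)+C\omega(|w|+|w|^{1/2})\}.\tag{D.5}$$
For $w=V^{1/2}Z$ we have $|w|\le C\omega^{-3/4}|Z|$. Young's inequality then gives
$$\mathrm E\exp\{C\omega(|w|+|w|^{1/2})\}\le e^{C\omega^{5/6}}.$$
On the support of $H$, $|\bar m|\ge\Delta_0/2$, so $p_D(\bar m)\le D-c$. The contamination term in (D.3) is therefore at most $e^{\omega D-c\omega}$.

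Consider the continuous map
$$(\theta,\Sigma)\mapsto\left(\theta+\frac{\Sigma^{1/2}\Psi_{1,D}}{(1-\eta)\Lambda_1(0)},\ \ \Sigma+\frac{\Sigma^{1/2}\Psi_{2,D}\Sigma^{1/2}}{(1-\eta)\Lambda_2(0)}\right).$$
By (D.3) and (D.4), its values on $\mathcal B$ have the form $(\theta^*+o(\omega^{-4/5}),\Sigma^*+o(\omega^{-3/2}))$. By (D.1), it maps $\mathcal B$ into itself. Brouwer's theorem gives a root for every grid point. The same estimates show that every root in $\mathcal B$ satisfies
$$|b|+|V|\le e^{-c\omega}.\tag{D.6}$$

**The error of a root.** Define
$$J_D=\eta\int e^{\omega p_D(m)}H(dm).$$
This is nondecreasing in $D$, and it equals $\eta$ for $D\le\Delta$. At a root, (D.5) and (D.6) give
$$\mathrm E\lambda_j(\bar m+V^{1/2}Z)=\lambda_j(\bar m)+o(1)e^{\omega p_D(\bar m)}.\tag{D.7}$$
Moreover, $\bigl||\bar m|-|m|\bigr|\le Ce^{-c\omega}(1+|m|)$, and both $p_D(m)$ and $p_D(\bar m)$ vanish if $|m|\ge2\Delta_1$. Hence, uniformly in $m$,
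$$e^{\omega p_D(\bar m)}=\{1+o(1)\}e^{\omega p_D(m)}.$$
By Lemma 3.2, the contamination term for $j=1,2$ is at most $\{1+o(1)\}J_D$. Substituting in (D.3) and (D.4), we obtain
$$|b|\le\frac{4De^{-\omega D}}{1-\eta}\{J_D+o(1+J_D)\},\qquad|V|\le\frac{8D^2e^{-\omega D}}{1-\eta}\{J_D+o(1+J_D)\}.\tag{D.8}$$

**The selection statistic.** For real $m$ with $|m|\ge\Delta_0/2$, the definition of $\lambda_0$ gives
$$ce^{\omega p_D(m)}-1\le\lambda_0(m)\le2\omega^4e^{\omega p_D(m)}.$$
By (D.4), (D.6) and (D.8), the target term of $\Psi_{0,D}$ at a root is $o(1+J_D)$. Together with (D.7), this yields
$$cJ_D-2\le\Psi_{0,D}(\theta_D,\Sigma_D)\le C\omega^4(1+J_D).$$
Every grid point $D\le\Delta$ therefore passes the test in Step 3. For large $n$, it follows that
$$\hat D\ge\Delta-\omega^{-2},\qquad J_{\bar D}\le J_{\hat D}\le\omega^6.$$

**Conclusion.** Suppose first that $\hat D\ge\Delta+\omega^{-3/4}$. Then (D.8) at $\bar D$ bounds both errors by
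$$C\omega^6e^{-\omega\Delta-\omega^{1/4}}=o(e^{-\omega\Delta}).$$

Suppose next that $\hat D<\Delta+\omega^{-3/4}$. For $\Delta\le|m|<\bar D$ we have $p_{\hat D}(m)\le C\omega^{-3/8}$, so
$$p_{\hat D}(m)-p_{\bar D}(m)\ge\frac{\hat D^2-\bar D^2}{2p_{\hat D}(m)}\ge c\omega^{-7/8}.$$
Consequently,
$$J_{\bar D}\le\eta+e^{-c\omega^{1/8}}J_{\hat D}=\eta+o(1).$$
Also $\bar D=\Delta+o(1)$ and $\omega(\bar D-\Delta)\ge-o(1)$. Since $\eta\le\varepsilon$ and $e^{-\omega\Delta}\sim e^{-\Delta\sqrt L}$, the bounds (D.8) at $\bar D$ are at most $\{1+o(1)\}r_{1,n}$ and $\{1+o(1)\}r_{2,n}$. ∎

## Appendix E: Proof of Theorem 5.1

**Upper bound.** Take $D=\Delta-1$ and $\omega=\sqrt{L-D^2}$. Use the pilot $\tilde\theta$, and return a root of $\Psi_{1,D}(\theta,1)=0$ with $|\theta-\tilde\theta|\le\omega^{-4/5}$. Return zero if the pilot or the root does not exist.

With probability $1-O(1/n)$, the pilot error is $O(1/\omega)$ and the uniform sampling error is at most $L^C$. The latter follows from Lemma 2.1(b) and the net argument for (D.2).

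Put $b=\theta^*-\theta$. On the search interval, $|b|\le1$, so every shifted outlying mean has modulus at least $D$. By (B.1), the outliers contribute at most $2$. The target contributes $(1-\eta)b\Lambda_1(b)$. Since $D-1\le q\le D$ and $\cosh\{(\omega-t)q\}\ge\frac12e^{\omega q-Dt}$,
$$\Lambda_1(b)\ge cD^{-1}e^{\omega(D-1)}.$$
The equation thus has opposite signs at the two endpoints, and every root satisfies $|b|\le L^Ce^{-\omega(\Delta-2)}$. The exceptional event adds $O(n^{-1/2})$ to the risk. This proves the upper bound, because $\omega\ge\sqrt{L-\Delta^2}$ and $\Delta\sqrt{L-\Delta^2}\le L/2$.

**Lower bound.** Use the construction for the mean in Appendix C with
$$\rho=0,\qquad D=\Delta+1,\qquad\omega^2=L+D^2/8+L^{1/4},\qquad h=e^{-\omega D},\qquad\kappa=\varepsilon/2.$$
Now $F=(D+q)e^{-\omega q}/q$, and (C.4) still holds. We have $F(h)\ge e^{-\omega D}$ and $|\gamma(m)|\le|m|/(\pi s)$. The density of $\nu$ is therefore at most $4/(\pi|m|s)$ in modulus, and its total variation is at most $4/D\to0$. Both models belong to $\mathcal G(\varepsilon,\Delta)$ for large $n$.

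The first condition of Lemma C.1 holds with $A=CD^2$. For the second, use the atom at $h$ when $|x|\le D/2$ and the measure $\tau$ otherwise. This gives $A'=CD^2e^{D^2/8}$. The chi-square divergence is at most
$$L^Ce^{D^2/8-\omega^2}=o(1/n).$$
As in Appendix C, the minimax risk is at least $\{1-o(1)\}h$. ∎
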